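# Optimal Bi-level Lottery Design without Fines or Knowledge of Benefit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social planner finances a public good through a fixed-reward lottery among $N$ risk-neutral players with concave benefit functions and unlimited wealth. The planner cannot impose fines and knows only an upper bound $K$ on the socially optimal public good. We study the pure Nash equilibria that fund a positive amount. For $N\ge3$ and every reward $R>(N-1)K$, we give an explicit lottery that has exactly one such equilibrium, and this equilibrium is socially optimal. No continuous lottery offers this guarantee with $R\le (N-1)K$. Under a concavity and continuity condition shared by our lottery and the classic one, no reward suffices if the lottery is anonymous or has two players. For $N\ge3$, the infimum over all lotteries of the worst-case price of anarchy is $\max\{1,(N-1)K/R\}$, whereas that of the classic lottery is infinite. Finally, for $N\geq 3$, we determine the least reward needed by a fully informed planner. A single continuous lottery, obtained non-constructively, is optimal whenever that planner could succeed with a slightly smaller reward.

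## I. Introduction

Many multi-agent systems depend on a resource that benefits every agent, whoever pays for it. Examples include spare capacity in a power grid and low congestion in a network. Self-interested agents supply too little of such a public good.

Mechanism design can remove this loss without knowledge of the agents' preferences. The mechanisms of Groves and Ledyard [6], Hurwicz [7] and Walker [8] have efficient Nash equilibria, and Maskin [9] gives a general theory. These mechanisms levy taxes. They can fail when an agent may stay out, pay nothing and still enjoy the good [10]. Provision point mechanisms [11] are voluntary and work by making contributors pivotal, but they concern discrete projects.

Lotteries are a voluntary way to fund a divisible good. Morgan [2] shows that a fixed-reward lottery improves on donations, and that it approaches the social optimum only as the reward tends to infinity. Three later designs close this gap with a finite reward. Franke and Leininger [3], [4] bias the odds, Giebe and Schweinzer [5] combine a lottery with a consumption tax, and Kim and Zhu [1] perturb the investments and ask for the least reward and perturbation that induce the social optimum. The biases and perturbations are computed from the players' benefit functions, and the perturbed lottery may fine a player who invests nothing. These works leave open whether a planner who can neither fine the players nor observe their benefits can reach the social optimum, and at what reward.

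**Contributions.** We answer both questions by letting the perturbation of [1] depend on the investments. Throughout, players are risk-neutral and have no wealth limits, and we consider pure Nash equilibria with a positive public good. Let $K$ bound the socially optimal public good $G^*$.

1. For $N\ge3$ and $R>(N-1)K$, one explicit lottery has a unique such equilibrium for every admissible benefit profile. It provides exactly $G^*$ at Lindahl prices (Theorem IV.2).
2. This threshold is sharp among all continuous lotteries. Among regular lotteries (Definition III.1), even a fully informed planner needs $R\ge(N-1)G^*$ on every profile. An uninformed planner also needs three players and unequal treatment (Theorems IV.1 and V.1).
3. For $N\ge3$, the optimal worst-case price of anarchy is $\max\{1,(N-1)K/R\}$, as an infimum (Theorem V.2).
4. A regular lottery can fund $G$ only if the $1+R/G$ largest marginal benefits sum to at least one. For $N\ge3$ and an arbitrarily small extra reward, one continuous lottery attains this bound on all profiles with $G^*\le K$. Another is socially optimal on every such profile for which any lottery with the original reward is (Theorem V.3). These two are existence results.

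Our explicit lottery borrows from [7], [8] the idea that a player's price is set by others. The new difficulty is to pay out a fixed reward in nonnegative shares at every action profile without creating inefficient equilibria.

**Paper organization.** Section II reviews the classic and perturbed lotteries. Section III defines our lottery and the design problem. Section IV analyzes the low-level equilibria, and Section V solves the high-level problem. Section VI gives a numerical example.

## II. Preliminaries

For a vector $v$, write $\bar v\triangleq\sum_i v_i$ and $\bar v_{-i}\triangleq\bar v-v_i$. For a scalar $z$, write $z_+\triangleq\max\{z,0\}$.

### A. Payoff model

Let $\mathcal V\triangleq\{1,\dots,N\}$ with $N\ge2$. The planner announces a reward $R>0$, and player $i$ invests $s_i\ge0$. If $\bar s<R$, the investments are returned and all payoffs are zero. Otherwise $s$ lies in $\mathcal S_R\triangleq\{s\ge0:\bar s\ge R\}$, and the public good is $G\triangleq\bar s-R$. The payoff in [1] is then

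$$U_i(s)=\frac{s_i-c_i}{\bar s-\bar c}R+h_i(G)-s_i, \tag{1}$$

where $c\ge0$ is a constant perturbation. The classic lottery [2] has $c=0$. We keep the assumption of [1].

**Assumption II.1.** Each $h_i:[0,\infty)\to[0,\infty)$ is twice differentiable, strictly increasing and strictly concave, with $h_i(0)=0$ and $h_i'(v)\to0$ as $v\to\infty$. Moreover, $\sum_i h_i'(0)>1$.

Let $\mathcal H$ be the set of profiles $h=(h_1,\dots,h_N)$ that satisfy Assumption II.1.

### B. Low-level decision making - Nash equilibrium

An *equilibrium* is a pure action profile at which no player gains by changing its own investment. It is *funded* if $G>0$.

### C. High-level decision making - Social optimum

The aggregate payoff is $W(G)\triangleq\sum_i h_i(G)-G$. Its unique maximizer $G^*>0$ solves $\sum_i h_i'(G^*)=1$. Define $W^*\triangleq W(G^*)$ and

$$\mathcal H_K\triangleq\{h\in\mathcal H:G^*\le K\}.$$

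The numbers $h_i'(G^*)$ are the *Lindahl prices*. We do not impose the additional convex constraints considered in [1].

### D. Limitations

The classic lottery provides less than $G^*$ at every finite reward. The solution in [1] sets $\bar c=G^*$, so the planner must know $G^*$ exactly. In addition, the first term of (1) can be negative at $s_i=0$, so the planner must be able to charge a player who abstains. We remove both requirements.

## III. Bi-level lottery design with unknown benefits

### A. Feedback perturbed payoff model

A *lottery with reward $R$* is any map $x:\mathcal S_R\to\mathbb R^N_{\ge0}$ with $\bar x(s)=R$. Player $i$ wins with probability $x_i(s)/R$. Payoffs outside $\mathcal S_R$ are zero. On $\mathcal S_R$, the net payment $c_i(s)\triangleq s_i-x_i(s)$ satisfies

$$U_i(s)=h_i(G)-c_i(s),\qquad \bar c(s)=G,\qquad c_i(s)\le s_i. \tag{2}$$

This is (1) with a feedback perturbation $c(s)$, of either sign, that never produces a fine.

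**Definition III.1.** A lottery is *regular* if $x$ is continuous, each $x_i$ is concave in $s_i$, and $x(s)=s$ whenever $\bar s=R$. It is *anonymous* if permuting the investments permutes the shares $x_i$ in the same way.

The condition $x(s)=s$ makes payoffs continuous at the cancellation threshold. The classic lottery is regular and anonymous.

### B. The cyclic lottery

Let $N\ge3$, $L\triangleq R/(N-1)$ and $0<K<L$. Define

$$\varphi(v)\triangleq\min\Big\{1,\frac{(v-K)_+}{L-K}\Big\}.$$

Players $1,\dots,N-1$ form a cycle in which each one's price is set by the next:

$$p_i\triangleq1-\varphi(s_{i+1})\quad(i\le N-2),\qquad p_{N-1}\triangleq\varphi(s_1). \tag{3}$$

One link is reversed, as in Jordan's matching pennies game [13]. For $i<N$, let the cap $\ell_i$ be the unique solution of

$$\ell_i+\sum_{j<N,\ j\ne i}\min\{s_j,\ell_i\}=R, \tag{4}$$

and put $y_i\triangleq\min\{s_i,\ell_i\}$. This is uniform rationing [14] of the reward. The *cyclic lottery* is

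$$x_i\triangleq(1-p_i)\,y_i+p_i\,(s_i-G)_+\quad(i<N),\qquad x_N\triangleq R-\sum_{i<N}x_i. \tag{5}$$

It depends only on $N$, $R$ and $K$.

### C. High-level decision making - Social optimum

If $h_i'(0)\le1$ for all $i$, then $s=0$ is an equilibrium of every lottery, because a lone investor pays at least $G$. We therefore restrict attention to funded equilibria; see also Remark IV.1.

A lottery *implements the social optimum* on a set of profiles if each profile in the set has a funded equilibrium and all its funded equilibria satisfy $G=G^*$. The planner's problem is

$$\inf_{R,\,x}\ R\quad\text{s.t. } x \text{ has reward } R \text{ and implements the social optimum on }\mathcal H_K. \tag{6}$$

## IV. Analysis of low-level Nash equilibrium

Theorem IV.1 collects general properties. (P1) gives existence, (P2) limits what a player can be made to pay, and (P3) turns this limit into a bound on the public good.

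For $p\in\mathbb R^N_{\ge0}$ and real $k\ge1$, define

$$\Phi_k(p)\triangleq\max\Big\{\sum_i\mu_ip_i:\ \mu\in[0,1]^N,\ \bar\mu\le k\Big\}.$$

This is the sum of the $k$ largest entries of $p$, interpolated linearly in $k$. For $k\ge N$ it equals $\bar p$. The function $G\mapsto\Phi_{1+R/G}(h'(G))$ is continuous and decreases strictly from $\sum_i h_i'(0)>1$ to $0$. Let $\hat G(R,h)$ be the unique solution of

$$\Phi_{1+R/G}\big(h'(G)\big)=1. \tag{7}$$

Finally, write $m_i\triangleq\min\{s_i,G\}$.

**Theorem IV.1.** Let $h\in\mathcal H$.

**(P1)** In a regular lottery, $s\in\mathcal S_R$ is an equilibrium if no player has a profitable deviation within $\mathcal S_R$. An equilibrium in $\mathcal S_R$ exists.

**(P2)** Every funded equilibrium of any lottery satisfies $c_i\le m_i\,h_i(G)/G$. If the lottery is regular, it satisfies $c_i\le m_i\,h_i'(G)$.

**(P3)** Every funded equilibrium of a regular lottery satisfies $G\le\hat G(R,h)\le G^*$. If $G=G^*$, then $s_i\ge G^*$ and $c_i=h_i'(G^*)G^*$ for all $i$, and hence $R\ge(N-1)G^*$.

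*Proof.* (P1) Given $s_{-i}$, the lottery is held if and only if $s_i\ge b_i\triangleq(R-\bar s_{-i})_+$. Player $i$ can cancel it only if $b_i>0$. In that case, investing $b_i$ also yields payoff zero. This proves the first statement.

On $[b_i,\infty)$, the payoff $U_i$ is strictly concave in $s_i$. Since $h_i$ is subadditive and $0\le x_i\le R$, moving from $b_i$ to $b_i+d$ gains at most $R+h_i(d)-d$. This is negative for $d\ge D$, where $D$ does not depend on $s_{-i}$ or $i$. Hence there is a unique maximizer on $[b_i,\infty)$. It lies in $[0,R+D]$, and it is continuous in $s_{-i}$ by the maximum theorem. Brouwer's theorem gives a fixed point of these maximizers, which lies in $\mathcal S_R$ and is an equilibrium.

(P2) By investing zero, player $i$ obtains at least $h_i(G-m_i)\ge(1-m_i/G)h_i(G)$. This gives the first inequality.

Let the lottery be regular. If $s_i=0$, the second inequality follows from (2). Otherwise, at the investment $s_i-m_i$ either player $i$ invests zero or the public good is zero. In both cases its net payment is at most zero. Since $c_i$ is convex in $s_i$, its left derivative satisfies

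$$c_i(s)\le m_i\,\partial_i^-c_i(s). \tag{8}$$

Inequality (8) holds at every profile with $s_i>0$ and $G>0$. At an equilibrium we also have $\partial_i^-c_i(s)\le h_i'(G)$.

(P3) Put $\mu_i=m_i/G$. Then $\mu\in[0,1]^N$ and $\bar\mu\le1+R/G$. Summing (P2) gives

$$1\le\sum_i\mu_ih_i'(G)\le\Phi_{1+R/G}(h'(G)).$$

Thus $G\le\hat G(R,h)$. Since $\Phi_k(p)\le\bar p$, we also have $\hat G(R,h)\le G^*$. If $G=G^*$, the positive numbers $h_i'(G)$ sum to one. Then every $\mu_i$ equals one, and the second inequality in (P2) is an equality for every $i$. ∎

That efficiency forces Lindahl payments parallels a theorem of Hurwicz [12]. Here it also forces each player to invest at least the entire public good.

The next theorem is our main positive result. (P4) shows that (5) is a valid lottery. (P5) covers every profile, even if the planner's bound $K$ is wrong. (P6) gives the equilibrium in closed form when the bound is right.

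**Theorem IV.2.** Let $N\ge3$ and $R>(N-1)K$. The cyclic lottery has the following properties.

**(P4)** It is a regular lottery.

**(P5)** Every $h\in\mathcal H$ has a funded equilibrium. Every equilibrium in $\mathcal S_R$ satisfies $\min\{K,G^*\}\le G\le G^*$.

**(P6)** If $h\in\mathcal H_K$, there is exactly one equilibrium in $\mathcal S_R$:

$$\begin{aligned}
s_1^*&=K+(L-K)\,h_{N-1}'(G^*),\\
s_{i+1}^*&=L-(L-K)\,h_i'(G^*)\qquad(1\le i\le N-2),\\
s_N^*&=R+G^*-\sum_{i<N}s_i^*.
\end{aligned} \tag{9}$$

It provides $G^*$. Player $i$ pays $c_i=h_i'(G^*)G^*$ and has a strictly positive payoff.

*Proof.* (P4) The left side of (4) is continuous in all variables, has slope at least one in $\ell_i$, and is at most $(N-1)\ell_i$. Hence $\ell_i$ is continuous in $s$, and $\ell_i\ge L$. In particular, $x$ is continuous.

Choose $k<N$ with the largest $y_k$. Then $y_j\le\min\{s_j,\ell_k\}$ for all $j<N$, so (4) gives $\sum_{j<N}y_j\le R$. Equation (4) also gives $s_i-G=R-\bar s_{-i}\le\ell_i$. Therefore

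$$(s_i-G)_+\le x_i\le y_i\le s_i\qquad(i<N).$$

It follows that all shares, including $x_N$, are nonnegative, and that $x(s)=s$ when $G=0$.

For $i<N$, none of $p_i$, $\ell_i$ and $s_i-G$ depends on $s_i$, so $x_i$ is concave in $s_i$. Neither $p_i$ nor $y_i$ depends on $s_N$, so $x_i$ is convex in $s_N$. Hence $x_N$ is concave in $s_N$.

(P5) Let $q_i$ be the right derivative of $c_i$ with respect to $s_i$. By (5),

$$q_i=\begin{cases}p_i,& s_i<\ell_i\\ 1,& s_i\ge\ell_i\end{cases}\quad(i<N),\qquad q_N=1-\sum_{j<N:\ s_j>G}p_j. \tag{10}$$

**Claim 1.** If $0\le G\le K$ and $q_i>0$ for all $i\in\mathcal V$, then $K<s_i<L$ for all $i<N$.

*Proof.* Let $i<N$. If $p_i=0$, then $q_i>0$ forces $s_i\ge\ell_i\ge L$, so $\varphi(s_i)=1$. If $p_i=1$, then $q_N>0$ forces $s_i\le G\le K$, so $\varphi(s_i)=0$. With (3), this gives two implications:

- If $i\le N-2$ and $\varphi(s_{i+1})\in\{0,1\}$, then $\varphi(s_i)=\varphi(s_{i+1})$.
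- If $\varphi(s_1)\in\{0,1\}$, then $\varphi(s_{N-1})=1-\varphi(s_1)$.

Suppose $\varphi(s_j)\in\{0,1\}$ for some $j<N$. The first implication gives $\varphi(s_1)\in\{0,1\}$, and the second gives $\varphi(s_{N-1})=1-\varphi(s_1)$. Applying the first again from $N-1$ down to $1$ yields $\varphi(s_1)=1-\varphi(s_1)$, a contradiction. ∎

Consider an equilibrium in $\mathcal S_R$ with $G\le K$. No player gains by a small increase, so $q_i\ge h_i'(G)>0$ for all $i$. By Claim 1, $G<s_i<\ell_i$ for $i<N$. Then (10) gives $q_i=p_i$ for $i<N$, and $\bar q=1$. Hence

$$\sum_i h_i'(G)\le\bar q=1, \tag{11}$$

which means $G\ge G^*$. So every equilibrium in $\mathcal S_R$ has $G\ge\min\{K,G^*\}>0$. One exists by (P1), and $G\le G^*$ by (P3).

(P6) If $G^*\le K$, then (P5) gives $G=G^*$, and (11) holds with equality. Thus $p_i=q_i=h_i'(G^*)\in(0,1)$ for $i<N$. Solving (3) gives (9). The payments follow from (P3). Strict concavity gives $h_i(G^*)-h_i'(G^*)G^*>0$. ∎

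**Remark IV.1.** For $h\in\mathcal H_K$, the cancelled equilibria can be removed by an arbitrarily small refund bonus in the manner of [15], [16]. The bonus is never paid in equilibrium.

Call player $i$ *ready* if $K<s_j<L$ for all $j<N$ with $j\ne i$ and, when $i<N$, also $R-\bar s_{-i}<L$. Readiness depends only on $s_{-i}$. Upon cancellation, pay $\delta s_i/R$ to each player who is not ready. This costs less than $\delta$.

All players are ready at $s^*$, so $s^*$ remains an equilibrium, and no new equilibrium appears in $\mathcal S_R$. At a cancelled profile, a player who is not ready gains by a small increase. If all are ready, each can obtain a small $G>0$ by paying $p_iG$, where $p_N\triangleq1-\sum_{i<N}p_i$. Someone gains by doing so, because $\sum_i h_i'(0)>1=\bar p$. Thus $s^*$ is the only pure equilibrium of the modified game.

## V. Exact solution of high-level social optimum

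### A. The least reward

We first show that the hypotheses of Theorem IV.2, and the asymmetry of (5), are needed.

**Theorem V.1.** Suppose a lottery with reward $R$ implements the social optimum on $\mathcal H_K$.

**(P7)** Then $R\ge(N-1)K$. The inequality is strict if the lottery is continuous.

**(P8)** If the lottery is regular, then $N\ge3$ and the lottery is not anonymous.

Consequently, a regular lottery with reward $R$ that implements the social optimum on $\mathcal H_K$ exists if and only if $N\ge3$ and $R>(N-1)K$. For $N\ge3$, the value of problem (6) is $(N-1)K$.

*Proof.* The final statements follow from (P7), (P8) and Theorem IV.2.

(P7) Fix a positive vector $\theta$ with $\bar\theta=1$. For $\epsilon>0$, the profile with $h_i'(v)=\theta_ie^{\epsilon(K-v)}$ has $G^*=K$. By (P2), a funded equilibrium satisfies $c_i\le e^{\epsilon K}\theta_i\min\{s_i,K\}$.

These investments and payments are bounded. Let $(s^\circ,c^\circ)$ be a limit point as $\epsilon\to0$. Then

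$$c_i^\circ\le\theta_i\min\{s_i^\circ,K\},\qquad \sum_i c_i^\circ=K,\qquad \sum_i s_i^\circ=R+K.$$

This forces $s_i^\circ\ge K$ and $c_i^\circ=\theta_iK$ for all $i$, so $R\ge(N-1)K$. If equality holds, then $s^\circ=(K,\dots,K)$. Continuity would then give $c(K,\dots,K)=K\theta$ for every $\theta$, which is impossible.

(P8) Put $f_i\triangleq c_i/G$, so that $\bar f=1$, and define

$$\Omega\triangleq\{s\in\mathcal S_R:\ 0<G<K,\ c_i(s)>0\text{ for all }i\}.$$

The set $\Omega$ is open in $\mathbb R^N$, because $s_i\ge c_i>0$ on it. The proof uses two claims.

**Claim 2.** The function $f_i$ is constant along every segment in $\Omega$ on which only $s_i$ varies.

*Proof.* Fix $s\in\Omega$, and let $q_i$ be the right derivative of $c_i$ in $s_i$. Convexity and (8) give $q_i\ge c_i/m_i\ge f_i>0$.

Suppose $\bar q>1$. Take $h_i'(v)=q_ie^{-\beta(v-G)}$ with $\beta=(\ln\bar q)/(K-G)$. This profile has $G^*=K$. Since $h_i'(G)=q_i$, concavity and (P1) make $s$ an equilibrium. It is funded and has $G<G^*$, a contradiction.

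Hence $q_i=f_i$ throughout $\Omega$. The right derivative of the continuous function $f_i$ in $s_i$ is $(q_i-f_i)/G=0$, which proves the claim. ∎

Suppose $N=2$. By Claim 2, $f_1=1-f_2$ is locally independent of both variables on $\Omega$. On the segment $\bar s=R+K/2$, we have $f_1\le0$ at $s_1=0$ and $f_1\ge1$ at $s_2=0$. The set where $f_1=1/2$ is therefore a nonempty proper subset of the segment that is both closed and open. This is impossible, so $N\ge3$.

The next claim adapts a differentiation argument used to study budget balance in Groves mechanisms [17].

**Claim 3.** Suppose the lottery is anonymous. If $Q\subseteq\Omega$ is open, convex and invariant under permutations, then $f_i=1/N$ on $Q$.

*Proof.* Let $g_i$ be the convolution of $f_i-1/N$ with a smooth radial probability kernel of radius $\delta$. Consider it on the convex symmetric set of points of $Q$ at distance more than $\delta$ from the boundary. There $g$ is smooth and anonymous, $\bar g=0$, and $\partial_ig_i=0$ by Claim 2.

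For $S\subseteq\mathcal V$, write $\partial_S\triangleq\prod_{j\in S}\partial_j$. We show that $\partial_Sg_i=0$ for all $i$, by downward induction on $|S|$. This is immediate when $i\in S$, which covers $S=\mathcal V$.

For smaller $S$, the induction hypothesis gives $\partial_j\partial_Sg_i=0$ for all $j\notin S$. By convexity of the domain, $\partial_Sg_i$ depends only on the coordinates in $S$. Exchanging two players outside $S$ then shows that the functions $\partial_Sg_i$ with $i\notin S$ coincide. They sum to zero, so each vanishes.

The case $S=\emptyset$ gives $g=0$. Now let $\delta\to0$. ∎

Suppose the lottery is anonymous, and let $Z\triangleq\{s\ge0:K/3\le G\le2K/3\}$. The set $Z\setminus\Omega$ is compact. It is nonempty because it contains the points of $Z$ with a zero coordinate. Let $s^\circ$ minimize $\max_is_i-\min_is_i$ on this set, with minimum $\rho$. Equal investments give $c_i=G/N>0$, so $\rho>0$. Claim 3 applies to

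$$Q=\{s>0:\ K/3<G<2K/3,\ \max_is_i-\min_is_i<\rho\}.$$

The point $s^\circ$ lies in the closure of $Q$, so $f_i(s^\circ)=1/N$ for all $i$. Thus $s^\circ\in\Omega$, a contradiction. ∎

By (P8), the failure of the classic lottery at finite rewards [2] is shared by every anonymous regular lottery.

### B. The optimal price of anarchy

Suppose now that the planner knows $G^*\le B$ but may be unable to offer $(N-1)B$. Let $\mathrm{PoA}_B(x)$ be the supremum of $W^*/W(G)$ over all $h\in\mathcal H_B$ and all funded equilibria of $x$. Set it to $\infty$ if some $h\in\mathcal H_B$ has no funded equilibrium, or has one with $W(G)\le0$.

**Theorem V.2.** For $N\ge3$ and $R,B>0$, the infimum over all lotteries with reward $R$ is

$$\inf_x\ \mathrm{PoA}_B(x)=\max\Big\{1,\frac{(N-1)B}{R}\Big\}.$$

Cyclic lotteries attain or approach this value. The classic lottery has $\mathrm{PoA}_B=\infty$ for every $R$.

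*Proof.* If $B<L$, the cyclic lottery with $K=B$ has $\mathrm{PoA}_B=1$. Otherwise take any $K<L$. Concavity of $W$ and (P5) give

$$W(G)\ge\frac{G}{G^*}W^*\ge\frac KB\,W^*.$$

Letting $K\uparrow L$ proves the upper bound.

For the lower bound, consider the profiles

$$h_i'(v)=\frac1N\exp\Big(\frac{1-(v/B)^n}{n}\Big),\qquad n=2,3,\dots$$

They have $G^*=B$ and $W(G)\le(e^{1/n}-1)G$. The inequality $e^z-1\ge z$ gives $W^*\ge B/(n+1)$. Hence

$$\frac{W(G)}{W^*}\le(n+1)(e^{1/n}-1)\frac GB=(1+o(1))\frac GB. \tag{12}$$

In any lottery, summing (P2) gives $G\le e^{1/n}(R+G)/N$ at a funded equilibrium. So $G\le L+o(1)$, and (12) yields $\mathrm{PoA}_B\ge B/L$. The bound $\mathrm{PoA}_B\ge1$ is trivial.

In the classic lottery, equal investments satisfy the first order conditions when

$$\sum_i h_i'(G)=1+\frac{(N-1)G}{R+G}.$$

This equation has a positive solution, which gives an equilibrium by (P1). The left side is at most $e^{1/n}$, so $G\to0$ as $n\to\infty$. By (12), $\mathrm{PoA}_B=\infty$. ∎

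### C. Smaller rewards and the value of information

On a particular profile, a lottery that is not regular may need less than $(N-1)G^*$. To find how much, define

$$O_i(z)\triangleq\max\Big\{0,\ \max_{d\ge0,\ z+d\ge0}\big[h_i(z+d)-d\big]\Big\}.$$

This function is continuous and nondecreasing. In any lottery, a player who faces $\bar s_{-i}-R=z$ can secure $O_i(z)$, even with no chance of winning. Let

$$R^*(h)\triangleq\min\Big\{\bar a-G^*:\ a\ge0,\ \sum_iO_i(G^*-a_i)\le W^*\Big\}. \tag{13}$$

If $h_i'(G)\le1$ and $0\le a_i\le G$, bounding $h_i$ by its tangent at $G$ gives

$$O_i(G-a_i)\le h_i(G)-h_i'(G)\,a_i. \tag{14}$$

So $a=(G^*,\dots,G^*)$ is feasible in (13), and the minimum exists.

The next theorem shows that the bound (P3) and the reward (13) can both be approached without knowing $h$.

**Theorem V.3.** Let $N\ge3$, $B>0$ and $0<R_0<R$.

**(P9)** There is a continuous lottery with reward $R$ such that every $h\in\mathcal H_B$ has a funded equilibrium, and all its funded equilibria satisfy $G=\hat G(R_0,h)$.

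**(P10)** No lottery with reward below $R^*(h)$ has an equilibrium with $G=G^*$ at the profile $h$. There is a continuous lottery with reward $R$ that implements the social optimum on $\{h\in\mathcal H_B:R^*(h)\le R_0\}$.

The proof follows the pattern of Maskin's mechanism [9]: the players agree on an outcome, a lone deviator faces a menu, and all other profiles are unstable. Here this must be done continuously and through the investments alone.

*Proof.* An *offer* is a triple $(a,t,p)$ of vectors with

$$0\le t\le a,\qquad \bar a\le R_0+\bar t,\qquad \bar t\le B,\qquad p\in[0,1]^N.$$

The offers form a compact set. A profile $h$ *accepts* an offer if $\bar t>0$, $p=h'(\bar t)$, and $h_i(\bar t)-t_i\ge O_i(\bar t-a_i)$ for all $i$.

**Claim 4.** For every nonempty closed set $\mathcal O$ of offers, there is a continuous lottery with reward $R$ such that, for all $h\in\mathcal H$:

(i) every funded equilibrium satisfies $(G,h'(G))=(\bar t,p)$ for some offer in $\mathcal O$;

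(ii) if $h$ accepts an offer in $\mathcal O$, there is an equilibrium with $G=\bar t$.

*Proof. Step 1: encoding offers in investments.* Every nonempty compact metric space is a continuous image of the Cantor set $C$ [18, Theorem 4.18]. So we may regard $(a,t,p)$ as a continuous function of $\omega\in C$ with image $\mathcal O$.

Consider the continuous maps $\sigma:C\to\mathbb R^N$ with $\bar\sigma=R+\bar t$. They form a complete space under the supremum metric. Those with $\sigma_i>a_i$ everywhere, for all $i$, form an open set. It is nonempty because $R>R_0$.

For each $i$ and $n$, consider the maps for which $\sigma_i(\omega)\ne\sigma_i(\omega')$ whenever $|\omega-\omega'|\ge1/n$. They form an open set by compactness. They are also dense: approximate $\sigma_i$ by a function with distinct constant values on the cells of a fine clopen partition, and correct the sum in another coordinate.

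Baire's theorem gives a map $\sigma$ with $\sigma_i>a_i$ for all $i$ and with every coordinate $\sigma_i$ injective. Put $E\triangleq\sigma(C)$ and $r\triangleq\sigma-t$. Then $r_i>0$ and $\bar r=R$.

*Step 2: unilateral deviations.* Define the closed sets

$$D_i\triangleq\{s\in\mathcal S_R:\ s_{-i}=\sigma_{-i}(\omega)\text{ for some }\omega\in C\}.$$

On $D_i$, the point $\omega$ is unique and depends continuously on $s$. For $i\ne j$, a third coordinate determines $\omega$, so $D_i\cap D_j=E$. On $D_i$, set

$$x_i^0\triangleq\min\Big\{\frac{R+r_i}{2},\ \big[r_i+(1-p_i)(s_i-\sigma_i)\big]_+\Big\},\qquad x_j^0\triangleq r_j\,\frac{R-x_i^0}{R-r_i}\quad(j\ne i). \tag{15}$$

All these definitions equal $r$ on $E$, so $x^0$ is continuous on $D\triangleq\bigcup_iD_i$. Extend each coordinate to a nonnegative continuous function on $\mathcal S_R$ by Tietze's theorem, add $\operatorname{dist}(s,D)$ to it, and rescale the sum to $R$. This gives a continuous lottery $x^0$ with $x_j^0>0$ outside $D_j$.

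*Step 3: removing other equilibria.* Let $Y$ be the set of continuous lotteries with $x_i=x_i^0$ on $D_i$ for every $i$. It is convex, and it is complete under the supremum metric.

A point outside $E$ lies in at most one $D_i$. Hence $\mathcal S_R\setminus E$ is a countable union of compact sets $Q$, each disjoint from $D_j\cup D_k$ for some $j\ne k$. Let $Y_Q$ consist of those $x\in Y$ for which, at every $s\in Q$, some player can strictly lower its net payment by raising its investment. By compactness of $Q$, the set $Y_Q$ is open.

To see that $Y_Q$ is dense, take $x\in Y$. After mixing in a small multiple of $x^0$, we may assume that $x_j$ and $x_k$ are positive outside $D_j\cup D_k$. Choose a continuous $\psi:\mathcal S_R\to[0,1]$ that equals one near $Q$ and has compact support disjoint from $D_j\cup D_k$. Add $\beta\psi(s)\sin(n\bar s)$ to $x_j$ and subtract it from $x_k$. For small $\beta>0$, the result lies in $Y$ for every $n$.

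Let $s\in Q$. If $\sin(n\bar s)\le0$, player $j$ can bring the sine to $1$ by investing at most $2\pi/n$ more. Otherwise player $k$ can bring it to $-1$ in the same way. That player's net payment falls by at least $\beta-o(1)$ as $n\to\infty$, uniformly on $Q$. This proves density.

By Baire's theorem, some $x\in Y$ lies in every $Y_Q$. Since each $h_i$ is increasing, this lottery has no equilibrium in $\mathcal S_R\setminus E$.

*Step 4: the remaining equilibria.* A funded equilibrium equals $\sigma(\omega)$ for some $\omega$, and it has $G=\bar t$. For $s_i$ near $\sigma_i>0$, equation (15) gives $c_i=t_i+p_i(s_i-\sigma_i)$. The first order condition yields $h_i'(G)=p_i$. This proves (i).

Suppose $h$ accepts the offer indexed by $\omega$. At $\sigma(\omega)$, player $i$ has payoff $h_i(\bar t)-t_i\ge0$, so cancelling does not help. By (15), after any other deviation either $c_i\ge t_i+p_i(s_i-\sigma_i)$ or $c_i=s_i$. In the first case the deviation is unprofitable, because $h_i$ is concave and $p_i=h_i'(\bar t)$. In the second case it yields at most

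$$O_i(\bar t-\sigma_i)\le O_i(\bar t-a_i)\le h_i(\bar t)-t_i.$$

This proves (ii). ∎

(P9) Let $\mathcal O$ consist of the offers with $\Phi_{1+R_0/\bar t}(p)=1$, where the left side is $\bar p$ if $\bar t=0$. This set is nonempty and closed. By (i) and (7), every funded equilibrium has $G=\hat G(R_0,h)$.

Given $h\in\mathcal H_B$, put $G=\hat G(R_0,h)\le B$ and $p=h'(G)$. Each $p_i$ is at most $\Phi_{1+R_0/G}(p)=1$. Let $\mu$ attain this maximum, and set $a_i=\mu_iG$ and $t_i=p_ia_i$. Then $\bar t=G$ and $\bar a\le R_0+G$, so $(a,t,p)\in\mathcal O$. By (14), $h$ accepts this offer, and (ii) gives existence.

(P10) Let $s$ be an equilibrium of any lottery with $G=G^*$. Then $U_i(s)\ge O_i(G^*-s_i)$ for all $i$. Summing shows that $s$ is feasible in (13), so the reward $\bar s-G^*$ is at least $R^*(h)$.

For the second statement, let $\mathcal O$ consist of the offers with $\bar p=1$. By (i), every funded equilibrium has $G=G^*$. Given $h\in\mathcal H_B$ with $R^*(h)\le R_0$, let $a$ solve (13), and put

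$$u_i\triangleq h_i(G^*)-O_i(G^*-a_i).$$

Monotonicity of $O_i$ and (14) give $u_i\ge h_i(G^*)-O_i(G^*)\ge0$. Taking $d=a_i$ in the definition of $O_i$ gives $u_i\le a_i$. The constraint in (13) says that $\bar u\ge G^*$. Choose $0\le t\le u$ with $\bar t=G^*$. Then $(a,t,h'(G^*))$ lies in $\mathcal O$ and is accepted by $h$. Existence follows from (ii). ∎

**Remark V.1.** Equation (7) interpolates between two familiar conditions. At $R=0$ it reads $\max_ih_i'(G)=1$, the condition for positive voluntary contributions. For $R\ge(N-1)G$ it reads $\sum_ih_i'(G)=1$, the condition for the social optimum. In between, each additional $G$ units of reward bring one more player's marginal benefit into the sum. Unlike (5), the lotteries of Theorem V.3 are not explicit and rely on exact real-valued investments. They establish what is attainable and are not proposed for practical use.

## VI. Case study

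Consider three end-users in a demand response program with $h_i(G)=\theta_i\log(1+G)$, the functional form used in [1]. Then $G^*=\bar\theta-1$. The planner knows only that $G^*\le K=10$ and offers $R=22$, so $L=11$. Equation (9) gives the following equilibria of the same cyclic lottery.

| $\theta$ | Investments $s^*$ | Expected rewards $x(s^*)$ | $G$ | $G^*$ |
|---|---|---|---|---|
| $(2,3,5)$ | $(10.3,\ 10.8,\ 9.9)$ | $(8.5,\ 8.1,\ 5.4)$ | $9$ | $9$ |
| $(2,2,1)$ | $(10.4,\ 10.6,\ 5.0)$ | $(8.8,\ 9.0,\ 4.2)$ | $4$ | $4$ |

The design in [1] would need $\bar c=9$ for the first profile and $\bar c=4$ for the second. On the first profile, the classic lottery with $R=22$ solves $10/(1+G)=1+2G/(22+G)$ and provides $G=6$.

For that profile, (7) also gives $\hat G(7,h)=7$, since $(5+3)/(1+7)=1$. By (P9), any reward above $7$ is therefore enough to fund $G=7$, which is more than the classic lottery funds with a reward of $22$.

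## VII. Conclusions

With at least three risk-neutral players of unlimited wealth, a finite reward and an upper bound $K$ on the optimal public good suffice to make every funded pure equilibrium socially optimal without fines. For continuous lotteries, the exact requirement is $R>(N-1)K$, and an explicit regular lottery meets it. Below this threshold we have determined the optimal price of anarchy and shown that an arbitrarily small extra reward substitutes for knowledge of the benefit functions. Explicit versions of the lotteries in Theorem V.3, and the convergence of learning dynamics, remain open.
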